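# Tight Per-Node Message Bounds for Leader Election Beyond Complete Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many messages the busiest node must send and receive during implicit leader election in a synchronous anonymous network. Nodes know the size $n$ and a bound on the relevant graph parameter, and the allowed failure probability is $1/n$. Degrees may be arbitrary.

For graphs with relaxation time at most $\tau$, we show that the answer is $\Theta(\tau\log n)$, for all $\tau$ between a sufficiently large constant and $n/\ln n$. The upper bound is attained in the CONGEST model with $\tilde O(\tau)$ rounds and $\tilde O(\tau\sqrt n)$ messages in total. The answer is $\Theta(\log n)$ for graphs of diameter two and for graphs of constant vertex expansion, however slowly they mix. At diameter three it is $\Omega(n)$.

The upper bounds rest on one rule: random walks continue until they reach a node that has used up its quota of visits. The quota needed is bounded in terms of effective resistance. We also construct vertex expanders of constant diameter on which the product of time and per-node message complexity must be polynomial.

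## 1 Introduction

In *implicit* leader election, exactly one node must end as the leader, and the others need not learn which one. On well-connected networks this takes far fewer than $n$ messages [8, 9, 11]. A small total, however, does not protect an individual node with a limited battery. The relevant measure for such a node is the *per-node message complexity*, or *load*: the largest number of messages that one node sends and receives during the whole execution.

Emek, Kutten, Rafael and Taubenfeld [7] recently studied this measure on complete graphs. They obtain load $O(\ell)$ in $O(\log_\ell n)$ rounds for a branching factor $\ell\ge2$. They point to the double star as an obstacle in general graphs, and observe that simulating their algorithm by random walks can place a constant fraction of all messages on one node. They ask what is possible on broader graph classes. Earlier sublinear algorithms for general graphs do not answer this, since they have load $\tilde\Omega(\sqrt n)$ even on the complete graph.

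The difficulty is that a node cannot control what it receives. In a regular expander, candidates must contact about $\sqrt n$ nodes to find one another. In the complete bipartite graph $K_{2,n-2}$, which mixes equally well, every message involves one of two hubs, so the candidates must stop much earlier. A general graph can have hubs of many sizes, and a hub cannot afford to warn its neighbors.

We show that hubs are harmless when they are well connected to one another. Let $v^*$ be a node of maximum degree. Write $d_z$ for the degree of $z$ and $R$ for effective resistance. We call

$$\rho(G)=\max_{z}\ d_z\,R(z,v^*)$$

the *hub resistance* of $G$. Our main result is that, given an upper bound $r\ge\rho(G)$, a leader can be elected on any connected graph with load $O(r\log n)$. The hub resistance is at most the relaxation time $t_{\rm rel}$, and it is constant for vertex expanders and for graphs of diameter two. In each of these cases we prove a matching lower bound.

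**Table 1.** Optimal load for failure probability $1/n$, when nodes know $n$ and the graph class. The last two columns give the other costs of our algorithms. The lower bounds in the first two rows require $584\le\tau,r\le n/\ln n$.

| Graph class | Optimal load | Rounds | Total messages |
|---|---|---|---|
| $t_{\rm rel}\le\tau$ | $\Theta(\tau\log n)$ | $O(\tau\log^4n)$ | $O(\tau\sqrt n\log^{3.5}n)$ |
| $\rho\le r$ | $\Theta(r\log n)$ | $O(rn\log^2n)$ | $O(rn\log n)$ |
| Constant vertex expansion | $\Theta(\log n)$ | $O(n\log^2n)$ | $O(n\log n)$ |
| Diameter two | $\Theta(\log n)$ | $O(n\log^2n)$ | $O(n\log n)$ |
| Diameter three | $\Omega(n)$ | | |

If a bound $\tau\ge t_{\rm rel}$ is also known, the time in rows two to four can be replaced by $O(\tau\log^4n)$ with the same load. This dependence on $\tau$ cannot be removed. For $\tau$ up to order $n^{1/6}$, there are vertex expanders of diameter at most five and relaxation time $O(\tau)$ on which load $L$ and time $T$ must satisfy $LT=\Omega(\tau)$.

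The idea behind the algorithms is that an overloaded node is itself a meeting place. Each node accepts a fixed quota of random-walk visits and absorbs all later tokens. Walks that have not reached $v^*$ are unlikely to exhaust any quota. Hence a candidate whose token is absorbed has met a candidate that reached $v^*$. No node needs to know which node is $v^*$.

Section 2 gives the model and the bounds on $\rho$. Section 3 presents an algorithm with one walk per candidate, and Section 4 accelerates it by letting the walks branch. Section 5 proves the lower bounds. Sections 6 and 7 discuss earlier work and open questions.

## 2 Model and Preliminaries

**Communication model.** The network is a connected simple graph $G=(V,E)$ on $n$ nodes, with $n$ sufficiently large. Nodes are anonymous, start simultaneously, know $n$, and have private coins. A node sees numbered ports and initially knows nothing about their other ends. In each round it may send one $O(\log n)$-bit message through each port.

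**Complexity measures.** An execution *succeeds with load $L$ and time $T$* if it ends within $T$ rounds with exactly one leader, and no node sends and receives more than $L$ messages altogether. "With high probability" (w.h.p.) means with probability at least $1-1/n$ for every port numbering. The notations $\tilde O$ and $\tilde\Omega$ hide powers of $\log n$.

**Random walks.** All walks are lazy: a step stays put with probability $1/2$ and otherwise moves to a uniformly random neighbor. Let $P$ be the transition matrix, let $\pi(x)=d_x/(2|E|)$, and let $t_{\rm rel}=1/(1-\lambda_2(P))$. The relaxation time is at most a constant times the mixing time. For $f:V\to\mathbb R$, put

$$\mathcal E(f)=\sum_{xy\in E}(f(x)-f(y))^2,\qquad R(x,y)=\max_f\frac{(f(x)-f(y))^2}{\mathcal E(f)},$$

where maxima range over nonconstant $f$. We use three standard facts [12].

- **(F1)** $t_{\rm rel}=2\max_f\min_{a\in\mathbb R}\sum_xd_x(f(x)-a)^2/\mathcal E(f)$.
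- **(F2)** $P^s(x,y)\le(1+n^2e^{-s/t_{\rm rel}})\pi(y)$ and $P^s(x,x)\le\pi(x)+(1-1/t_{\rm rel})^s$.
- **(F3)** A walk from $z$ makes $2d_zR(z,v)$ visits to $z$ in expectation before reaching $v$.

Every time index at which the walk is at $z$ counts as a visit.

**Hub resistance.** Fix any node $v^*$ of maximum degree. Both $\rho$ and $t_{\rm rel}$ are below $n^4$, so we take all given bounds on them to be positive integers at most $n^4$. A graph has *vertex expansion* $\alpha$ if every set $S$ with $|S|\le n/2$ has at least $\alpha|S|$ neighbors outside $S$.

**Lemma 1 (Bounds on hub resistance).**

1. Every connected graph satisfies $\rho\le t_{\rm rel}$.
2. Vertex expansion $\alpha$ implies $\rho\le24+32/\alpha^2$.
3. Diameter at most two implies $\rho\le16$.

*Proof.* Fix $z\ne v^*$ and a function $f$. Recall that $d_z\le d_{v^*}$.

(1) For every $a$, Cauchy–Schwarz gives
$$(f(z)-f(v^*))^2\le\Big(\frac1{d_z}+\frac1{d_{v^*}}\Big)\sum_xd_x(f(x)-a)^2 .$$
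Minimize over $a$ and apply (F1).

(2) Let $\bar f$ be the unweighted mean of $f$. Alon [2, Lemma 2.4] proved that vertex expansion $\alpha$ implies
$$\mathcal E(f)\ge\lambda\sum_y(f(y)-\bar f)^2,\qquad\lambda=\frac{\alpha^2}{4+2\alpha^2}.$$
Let $a_x$ be the mean of $f$ over the neighbors of $x$. By convexity, $(f(x)-a_x)^2\le\mathcal E(f)/d_x$ and $(a_x-\bar f)^2\le\mathcal E(f)/(\lambda d_x)$. Applying these at $z$ and $v^*$ gives
$$d_zR(z,v^*)\le4(1+\lambda^{-1/2})^2\le8(1+1/\lambda)=24+32/\alpha^2.$$

(3) Choose uniformly random neighbors $x$ of $z$ and $y$ of $v^*$, and join them by a path of length at most two. After removing cycles, we get a path from $z$ to $v^*$ with at most four edges, each incident to $x$ or $y$. A fixed edge lies on it with probability at most $2/d_z+2/d_{v^*}\le4/d_z$. Applying Cauchy–Schwarz along the path and averaging gives $(f(z)-f(v^*))^2\le16\,\mathcal E(f)/d_z$. ∎

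The next estimate is a discrete form of Khas'minskii's lemma.

**Lemma 2 (Visit counts).** Let $U$ count the visits of a walk to $z$ at times $0,\dots,t$, where $t\le\infty$. We allow $U$ to count either all these visits or only those before the first visit to $v^*$. If $M\ge1$ and $\mathbb E_zU\le M$, then for every starting distribution $\nu$,
$$\mathbb E_\nu e^{U/(4M)}\le1+\mathbb E_\nu U/M\le2 .$$

*Proof.* The Markov property at the first counted visit gives $\mathbb E_\nu U\le M$. After any counted visit, the expected number of later ones is at most $M$. Hence $\mathbb E_\nu\binom Uj\le M^{j-1}\mathbb E_\nu U$ for $j\ge1$. Since $e^{1/(4M)}\le1+1/(2M)$,
$$\mathbb E_\nu e^{U/(4M)}\le1+\sum_{j\ge1}(2M)^{-j}M^{j-1}\mathbb E_\nu U=1+\mathbb E_\nu U/M.\qquad∎$$

## 3 Leader Election by Saturating Walks

The algorithm of this section needs only a bound $r\ge\rho(G)$. It already gives every upper bound on load in Table 1.

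### 3.1 The algorithm

Set
$$k=\lceil12\ln n\rceil,\qquad Q=4000\,rk .$$
Each node becomes a candidate with probability $k/n$, and each candidate draws a uniform rank from $\{1,\dots,n^4\}$. With probability $1-O(k^2/n^4)$, there are between $1$ and $2k$ candidates and their ranks are distinct. Throughout Sections 3 and 4 we condition on such an outcome. A *step* consists of $2k$ rounds, so in one step an edge can carry a message for every candidate in each direction.

Candidates issue tokens labeled with their ranks. Each node has one counter, initially zero and shared by all candidates. When a token *checks in* at a node whose counter is below $Q$, the counter increases by one and the token is accepted. A node whose counter equals $Q$ is *saturated*, and it absorbs every token that checks in. Simultaneous check-ins are processed in any order.

The *territory* of a candidate is the connected subgraph formed by the candidate and the edges crossed by its tokens. Nodes record which incident edges belong to which territory. Once the tokens have stopped, the nodes run the following procedure.

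> **Procedure Elect($D$).** Each candidate starts with its rank as its value. Repeat three times:
>
> 1. Each candidate floods its value through its territory for $D$ steps, forming a breadth-first tree.
> 2. Each node takes the largest value it has seen in any territory.
> 3. In $D$ steps, each tree passes the maximum of these values to its root, one level at a time. The root adopts the result.
>
> A candidate whose value still equals its rank becomes the leader. All other nodes become non-leaders.

> **Algorithm 1: Saturating walks.**
>
> *Phase 1.* Select the candidates. Each creates one token.
>
> *Phase 2.* In each of $nQ+1$ steps, every remaining token checks in at its current node and, if accepted, takes one lazy random step.
>
> *Phase 3.* Run Elect($nQ$).

### 3.2 Correctness and complexity of Algorithm 1

Call a territory *central* if it contains $v^*$.

**Lemma 3 (Election on territories).** Suppose that, within each territory, all nodes are at distance at most $D$ from the candidate. Then Elect($D$) takes $O(Dk)$ rounds and sends $O(1)$ messages per edge of each territory. It elects exactly one leader if every two territories intersect, or if every territory intersects a central one.

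*Proof.* The costs are those of three floods and three convergecasts. Call two candidates adjacent if their territories share a node. Each repetition replaces a candidate's value by the maximum over itself and its adjacent candidates. Under either hypothesis, any two candidates are at distance at most three. Thus all of them learn the largest rank. ∎

**Lemma 4 (Saturation by walks).** With probability at least $1-ne^{-k}$, every saturated node belongs to a central territory.

*Proof.* Draw an infinite walk for each candidate in advance, independently. The candidate's token follows a prefix of this walk.

Fix $z\ne v^*$, and let $U_c$ count the visits to $z$ that the walk of candidate $c$ makes before reaching $v^*$. By (F3), Lemma 2 applies with $M=2r$. Therefore
$$\Pr\Big[\sum_cU_c\ge Q\Big]\le2^{2k}e^{-Q/(8r)}\le e^{-k}.$$
A candidate with a non-central territory checks in at $z$ at most $U_c$ times. If the sum is below $Q$, these candidates cannot saturate $z$ by themselves. Take a union bound over $z$. The claim is immediate for $z=v^*$. ∎

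**Theorem 5 (Load from hub resistance).** On every connected graph with $\rho(G)\le r$, where $r$ is known, Algorithm 1 succeeds w.h.p. with load $O(r\log n)$ and time $O(rn\log^2n)$.

*Proof.* At most $nQ$ check-ins are accepted in the whole network, so every token is absorbed in Phase 2. Every territory therefore contains a saturated node. By Lemmas 4 and 3, exactly one leader is elected w.h.p.

A node sends a token only after accepting it, so it sends at most $Q$ tokens. It receives at most $Q+2k$, because each token is absorbed once. By Lemma 3, Phase 3 increases the load by a constant factor. The time is $O(nQk)$. ∎

By Lemma 1, the load is $O(\log n)$ on graphs of diameter two. It is $O(\alpha^{-2}\log n)$ on graphs with known vertex expansion $\alpha\le1$.

## 4 The Saturating-Tree Algorithm

### 4.1 An informal description

To save time, each token splits in two whenever it has walked long enough to mix. This is the stretched tree suggested in [7]. Three additions control its load.

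1. *Stopping the whole tree.* A saturated node still pays for the tokens it absorbs. We therefore halt a candidate after the first generation in which it loses a token. The last generation has only twice as many tokens as the previous one, which limits the excess load.
2. *Continuing on silence.* Confirming every generation would repeatedly charge the nodes near the root. Instead, tokens continue unless they hear a halt message, and each territory carries that message only once.
3. *Bounding the height.* For a small total message count, we also stop at $\tilde O(\sqrt n)$ tokens. We show that either every tree reaches $v^*$ or a saturated node, or all trees grow freely until they intersect.

### 4.2 The algorithm

The inputs are $r\ge\rho(G)$, $\tau\ge t_{\rm rel}$, and a height $h\ge1$ with $2^h\le n^6$. We keep $k$ and $Q$ from Section 3 and put $t=\lceil10\tau\ln n\rceil$. A *segment* is a walk $X_0,\dots,X_t$.

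> **Algorithm 2: Saturating trees.**
>
> *Phase 1.* Select the candidates. Each creates one token.
>
> *Phase 2.* For each generation $g=0,\dots,h$:
>
> 1. Every token walks a segment, checking in at each of its $t+1$ positions. It stops early if absorbed.
> 2. A node that absorbed a token of candidate $c$ floods HALT($c$) through the territory of $c$. Each node forwards this message only once. All nodes allow $2(h+1)t$ steps for the flood.
> 3. Tokens of halted candidates are discarded. If $g<h$, each other token splits into a left child and a right child.
>
> *Phase 3.* Run Elect($(h+1)t$).

Tokens of one candidate that cross an edge together are sent as a rank and a count, using $O(\log n)$ bits. A territory has diameter at most $2(h+1)t$, so every halt message arrives in time. The running time is $O(h^2tk)=O(\tau\log^4n)$.

### 4.3 Correctness and complexity of Algorithm 2

For each candidate $c$, draw all segments of generations $0,\dots,h$ in advance, ignoring absorption. These *ideal trees* are independent across candidates. Let $g_c$ be the last generation that $c$ actually starts. Its earlier generations are traced completely, with all check-ins accepted. In generation $g_c$, each segment is traced until it ends or its token is absorbed.

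A *stationary segment* is one whose starting point has distribution $\pi$. Divide the segments of generations $1,\dots,h$ in an ideal tree into four *classes*, according to the parity of the generation and whether the segment is a left or a right child.

**Lemma 6 (Near independence).** The joint law of the segments in one class is pointwise at most twice that of independent stationary segments. The joint law of the endpoints of one generation is at most twice that of independent samples from $\pi$.

*Proof.* By (F2), $P^t(x,y)\le(1+n^{-8})\pi(y)$. Given all earlier generations, the endpoints of a generation are independent and each satisfies this bound. This gives the second claim.

A class that meets generation $g$ contains exactly one child of each segment of generation $g-1$. Condition on the generations up to $g-2$. The law of these children is then at most that of independent stationary segments, multiplied by $1+n^{-8}$ for each child. Multiply these conditional bounds over the generations of the class. The total factor is at most $(1+n^{-8})^{2n^6}\le2$. ∎

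The generation $g_c$ depends on all the trees. We therefore need an estimate that holds for all generations at once.

**Lemma 7 (Doubling).** Let $A\ge0$ and $B\in\{0,1\}$ be functions of a segment, and let $p=\mathbb E_\pi B$. Suppose that
$$\mathbb E_xe^A\le2\ \text{ for all }x,\qquad\mathbb E_\pi e^A\le1+p .$$
Let $A_{c,g}$ and $B_{c,g}$ be the sums of $A$ and $B$ over generations $0,\dots,g$ of the ideal tree of $c$, with $B_{c,-1}=0$. With probability at least $1-e^{-k}$, there are numbers $Y_c\ge0$ with $\sum_cY_c\le480k$ such that for all $c$ and $g\le h$:

(a) $A_{c,g}\le40B_{c,g-1}+Y_c$;

(b) $A_{c,g}\le Y_c$ whenever $2^gp\le2$.

*Proof.* Fix $c$ and omit it from the notation. Put $\mu_g=2^gp$. Let $g_0\ge1$ be the largest $g\le h$ with $\mu_g\le2$, and define
$$Y=\max\Big\{A_{g_0},\ \max_{g_0<g\le h}(A_g-40B_{g-1})\Big\}.$$
Then (a) and (b) hold, and it remains to bound $Y$.

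Split $A_g$ into the contributions of generation $0$ and of the four classes. Hölder's inequality and Lemma 6 give
$$\mathbb Ee^{A_g/5}\le\big(2^5(1+p)^{2^{g+1}}\big)^{1/5}\le2e^{2\mu_g/5}.$$
By Jensen's inequality, $\mathbb Ee^{A_g/40}\le2e^{\mu_g/20}$ and $\mathbb Ee^{A_{g_0}/80}\le2$.

For $g\ge2$, generation $g-1$ contains $2^{g-2}$ left children. Hence
$$\mathbb Ee^{-B_{g-1}}\le2(1-p/2)^{2^{g-2}}\le2e^{-\mu_g/8}.$$
Cauchy–Schwarz now yields
$$\mathbb Ee^{(A_g-40B_{g-1})/80}\le2e^{\mu_g/40-\mu_g/16}\le2e^{-\mu_g/32}.$$
For $g_0<g\le h$ we have $\mu_g>2^{g-g_0}$, so
$$\mathbb Ee^{Y/80}\le2+2\sum_{i\ge1}e^{-2^i/32}\le10 .$$
The variables $Y_c$ are independent. Thus $\Pr[\sum_cY_c>480k]\le10^{2k}e^{-6k}\le e^{-k}$. ∎

**Lemma 8 (Load).** With probability at least $1-ne^{-k}$, Algorithm 2 has load $O(Q)$.

*Proof.* Fix $z$. Let $B$ indicate that a segment visits $z$, and apply Lemma 7 with $A=B/2$. Each segment counted in $B_{c,g_c-1}$ had a check-in accepted at $z$. Hence $\sum_cB_{c,g_c-1}\le Q$, and part (a) gives
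$$\sum_cB_{c,g_c}\le80Q+960k .$$
This bounds the number of tokens absorbed at $z$. The node accepts at most $Q$ tokens and sends at most $Q$. Halt messages and Phase 3 add $O(1)$ messages per incident edge of each territory. Take a union bound over $z$. ∎

From now on, $B$ indicates that a segment visits $v^*$, and $p^*=\mathbb E_\pi B$.

**Lemma 9 (Saturation by trees).** With probability at least $1-ne^{-k}$, every saturated node belongs to a central territory.

*Proof.* Fix $z\ne v^*$. Let $U$ count the visits of a segment to $z$ before that segment reaches $v^*$. Let $\psi(x)$ be the expected number of such visits for an infinite walk from $x$. By (F3), $\psi\le2r$.

Extend a stationary segment to an infinite walk. The Markov property gives
$$\mathbb E_\pi\psi(X_0)=\mathbb E_\pi U+\mathbb E_\pi[(1-B)\psi(X_{t+1})].$$
Since $X_0$ and $X_{t+1}$ have the same distribution,
$$\mathbb E_\pi U=\mathbb E_\pi[B\,\psi(X_{t+1})]\le2rp^* .$$
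By Lemma 2 with $M=2r$, the functions $A=U/(8r)$ and $B$ satisfy the hypotheses of Lemma 7.

Suppose the territory of $c$ is not central. Then $B_{c,g_c-1}=0$, and every check-in of $c$ at $z$ is counted by $U$ in its segment. The number of these check-ins is at most $8rA_{c,g_c}\le8rY_c$. All such candidates together make at most $3840rk<Q$ check-ins at $z$, so they cannot saturate it. Take a union bound over $z$. ∎

We also need the birthday bound for non-uniform distributions. A proof is in Appendix A.

**Lemma 10 (Birthday bound).** Draw two samples, each of $N\le2n$ independent points from the same distribution on $n$ nodes, independently of each other. They are disjoint with probability at most $4e^{-N^2/(16n)}$.

**Theorem 11 (Fast election with small load).** Let $G$ be any connected graph, and suppose that $\tau\ge t_{\rm rel}$ is known.

1. Given also $r\ge\rho(G)$, a leader can be elected w.h.p. with load $O(r\log n)$ and time $O(\tau\log^4n)$.
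2. A leader can be elected w.h.p. with load $O(\tau\log n)$, time $O(\tau\log^4n)$, and $O(\tau\sqrt n\log^{3.5}n)$ messages in total.

*Proof.* Both parts use Algorithm 2. The time was bounded in Section 4.2 and the load in Lemma 8.

**Part 1.** Take $h=\lceil\log_2(nQ+1)\rceil$. Generation $h$ of one tree has more than $nQ$ tokens, so every candidate loses a token by then. Thus every territory contains a saturated node, and Lemmas 9 and 3 apply.

**Part 2.** Take $r=\tau$, which is allowed by Lemma 1, and set
$$h_0=\big\lceil\log_2(8\sqrt{n\ln n})\big\rceil,\qquad h=h_0+\lceil\log_2k\rceil .$$
The total number of messages is $O(k2^ht)=O(\tau\sqrt n\log^{3.5}n)$. For correctness we distinguish two cases.

*Case 1: $2^{h_0}p^*>2$.* Generation $h$ has $2^{h-1}$ left children, and $2^{h-1}p^*>k$. By Lemma 6, an ideal tree avoids $v^*$ with probability at most $2e^{-k}$. Suppose none avoids it. A candidate that loses no token then has a central territory. Any other territory contains a saturated node, so it intersects a central territory by Lemma 9. Lemma 3 applies.

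*Case 2: $2^{h_0}p^*\le2$.* In particular, $p^*\le1/2$. Let $W_z$ count all visits of a segment to $z$, and put $w=(t+1)\pi(v^*)$. Since $\pi(z)\le\pi(v^*)$, stationarity and (F2) give
$$\mathbb E_\pi W_z\le w,\qquad\mathbb E_zW_z\le\tau+w .$$
The Markov property at the first visit to $v^*$ gives $w=\mathbb E_\pi W_{v^*}\le p^*(\tau+w)$. Hence $w\le2p^*\tau\le\tau$.

By Lemma 2 with $M=2\tau$, the functions $A=W_z/(8\tau)$ and $B$ satisfy the hypotheses of Lemma 7. Apply part (b) for each $z$. With probability at least $1-ne^{-k}$, generations $0,\dots,h_0$ of all ideal trees together visit each node at most $3840\tau k<Q$ times. Then every candidate completes generation $h_0$.

By Lemmas 6 and 10, the generation-$h_0$ endpoints of two given ideal trees are disjoint with probability at most $16n^{-4}$. After a union bound over pairs, every two territories intersect, and Lemma 3 applies.

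In all cases the failure probabilities sum to $O(k^2/n^4)$. ∎

## 5 Lower Bounds

The results of this section allow messages of unlimited size. The algorithm may know the family from which the graph is drawn, and $L,T$ are positive integers.

We repeatedly use one observation. Two independent, identically distributed executions produce exactly one leader between them with probability at most $1/2$. Indeed, this probability is $2q_0q_1$, where $q_i$ is the probability that one execution produces $i$ leaders.

### 5.1 Small diameter and vertex expansion

**Theorem 12 (Diameters two and three).** Let $n$ be even. Election w.h.p. requires load $\Omega(\log n)$ on a regular graph of diameter two and vertex expansion $1$. It requires load $\Omega(n)$ on a graph of diameter three.

*Proof.* Take two copies of a graph $H$ on $n/2$ nodes. For each $x$ in a set $J\subseteq V(H)$, join the two copies of $x$ by a *bridge*. Number all ports uniformly at random. Let $d_x$ denote degree in the joined graph, and assume $L\le d_x$ for $x\in J$.

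We generate the port numbering as follows. Each node draws a random ordering of its incident edges. When it sends through an unassigned port, that port is assigned to the first unused edge in its ordering. The other end of the edge gets a uniformly random unassigned port. Messages of the same round are handled one at a time.

With probability $\prod_{x\in J}(1-L/d_x)^2$, no bridge is among the first $L$ edges of any ordering. On this event, an execution with load at most $L$ never uses a bridge. Conditioned on the event, the random choices of the two copies remain independent and identically distributed. The failure probability is therefore at least
$$\tfrac12\prod_{x\in J}(1-L/d_x)^2 .$$

Let $H$ be a clique and $J=V(H)$. The joined graph is regular and has diameter two and vertex expansion $1$. For $L\le n/4$, the bound is $\frac12(1-2L/n)^n\ge\frac12e^{-4L}$. Success w.h.p. thus requires $L\ge\frac14\ln(n/2)$.

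Now let $H$ be a star and let $J$ consist of its center. For $L\le n/4$, the failure probability is at least $1/8$. ∎

### 5.2 Relaxation time and hub resistance

Let $H$ be a port-numbered graph on $n/2$ nodes, and let $\sigma:E(H)\to\mathbb Z_2$. The *lift* $H_\sigma$ has nodes $(x,i)$ for $i\in\mathbb Z_2$. Each edge $xy$ gives the two edges joining $(x,i)$ to $(y,i+\sigma(xy))$, with the same port numbers as $xy$. Thus $H_0$ consists of two disjoint copies of $H$. We also run algorithms on $H_0$, with the nodes told that the size is $n$.

Fix $L$ and $T$, allowing $T=\infty$. A round *overflows* if its messages would bring the combined load of the two copies of some node above $2L$. The *truncated run* stops just before the first overflow, or after round $T$. It *fails* if it stops because of an overflow or does not complete a valid election. Its *trace* $F$ is the set of edges of $H$ of which some copy has carried a message. If the truncated run fails, the execution does not succeed with load $L$ and time $T$.

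**Lemma 13 (Lifting).** The truncated run on $H_0$ fails with probability at least $1/2$. Moreover, for every $\sigma$,
$$\Pr_{H_\sigma}[\text{failure}]\ge\Pr_{H_0}[\text{failure, and }\sigma=0\text{ on every edge that lies on a cycle of }F].$$

*Proof.* The first claim is the observation above.

For the second, fix a set $F$ such that $\sigma$ vanishes on all edges of its cycles. There is a function $\gamma:V(H)\to\mathbb Z_2$ with $\sigma(xy)=\gamma(x)+\gamma(y)$ on $F$. The map $(x,i)\mapsto(x,i+\gamma(x))$ takes the copies of $F$ in $H_0$ to those in $H_\sigma$ and preserves ports.

Move the nodes' coins along this map. By induction on rounds, a truncated run on $H_0$ with trace $F$ becomes an isomorphic truncated run on $H_\sigma$. Whether the next round overflows depends only on the ports about to be used, so both runs stop together and have the same outcome. The map on coins preserves probability. Summing over the disjoint events "failure with trace $F$" proves the claim. ∎

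**Lemma 14 (Two hubs).** Suppose that every node other than $a_0,a_1$ has degree at most $\delta$ and is adjacent to $a_0$ or $a_1$. Suppose also that $j$ edge-disjoint paths of length three join $a_0$ to $a_1$. Then $t_{\rm rel}\le4\delta+24|E|/j$.

*Proof.* The paths give $(f(a_0)-f(a_1))^2\le3\mathcal E(f)/j$. Comparing each node with an adjacent hub gives
$$\sum_xd_x(f(x)-f(a_0))^2\le2\delta\,\mathcal E(f)+4|E|(f(a_0)-f(a_1))^2 .$$
Apply (F1). ∎

**Theorem 15 (Optimality of the load).** Let $n\equiv2\pmod4$ and $584\le\tau\le n/\ln n$. An algorithm that succeeds w.h.p. with load $L$ on every $n$-node graph with $t_{\rm rel}\le\tau$ has $L=\Omega(\tau\log n)$, whatever its running time. The same holds for the class $\rho\le\tau$.

*Proof.* Write $n=4m+2$ and $s=\tau/73$, so that $8\le s\le m$. Let $H$ consist of $m$ triangles sharing one hub. Choose $j=\lceil m/s\rceil$ triangles uniformly at random. Set $\sigma=1$ on their edges opposite the hub, and $\sigma=0$ elsewhere.

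The lift has $6m$ edges and $2j$ edge-disjoint paths of length three between its hubs. By Lemmas 1 and 14,
$$\rho\le t_{\rm rel}\le8+72s\le\tau .$$

We may assume $L\le m/2$, since otherwise the bound already holds. A trace contains at most $2L$ hub edges, and hence at most $L$ triangles. These are its only cycles. The run on $H_0$ is independent of $\sigma$, so the chosen triangles avoid those of the trace with probability at least
$$(1-2j/m)^L\ge(1-4/s)^L\ge e^{-8L/s}.$$
By Lemma 13, some lift has failure probability at least $\frac12e^{-8L/s}$. Therefore $L\ge\frac s8\ln(n/2)$. ∎

### 5.3 Time versus load

**Theorem 16 (A polynomial trade-off).** There is a constant $c>0$ with the following property. Let $d$ be sufficiently large, let $b\ge d^5$ be even, and put $n=2(d+1)b+2$. For every algorithm and all $L,T$ with $LT\le cd$, there is a port-numbered $n$-node graph with

- diameter at most five,
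- vertex expansion at least $c$, and
- $t_{\rm rel}=O(d)$,

on which the algorithm succeeds with load $L$ and time $T$ with probability at most $2/3$.

*Proof.* **The graph.** The base graph $H$ has $d+1$ *blocks*, each a copy of a fixed 3-regular expander on $b$ nodes. Join each pair of blocks by an independent uniformly random perfect matching, and call these edges *links*. Add a hub adjacent to all other nodes, and number the ports at random. Set $\sigma=1$ independently on each link with probability $1/d$, and $\sigma=0$ elsewhere.

Appendix B shows that $H_\sigma$ has the three listed properties with probability at least $0.99$. We now study the truncated run on $H_0$. We reveal edges and ports of $H$ one at a time, as they are first used by either copy, and call a revealed edge *open*.

**The trace is small.** Put $\Lambda=2L+1$. Follow the process until the run stops or $\Lambda$ hub edges are open. All of $F$ is open by then.

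Call an opening *blind* if it is made by a non-hub node whose hub edge is not yet open. Suppose that node has $u\le d+4$ unopened edges. The opening reveals its hub edge with probability $1/u$, and an edge inside its block with probability at most $3/u$. The expected sum of $1/u$ over blind openings is therefore at most $\Lambda$. In expectation there are at most $\Lambda(d+4)$ blind openings, of which at most $3\Lambda$ reveal block edges.

Every other opened edge is incident to one of the at most $\Lambda$ non-hub nodes whose hub edge gets opened. Thus $\mathbb E|F|\le2\Lambda(d+4)$, and $F$ has at most $7\Lambda$ non-link edges in expectation. By Markov's inequality, with probability at least $0.98$,
$$|F|\le K:=200\Lambda(d+4)\quad\text{and}\quad F\text{ has at most }700\Lambda\text{ non-link edges}.\tag{1}$$

**The links form a shallow forest.** A newly opened link *collides* if its far end already has an open edge or sends a message in the same round. Call a round *small* if, at its start, the number of open edges plus the number of new ports about to be used is at most $2K$. Under (1), every executed round is small.

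At most $2K$ edges are opened in small rounds. For each link among them, the far end is uniform among at least $b-2K$ nodes, of which at most $4K$ cause a collision. Since $K=O(d^2)$, the probability of a collision in a small round is at most
$$8K^2/(b-2K)=O(1/d)\le0.01 .$$

Suppose that (1) holds and no link of $F$ collides. Direct each link of $F$ away from the node that opened it. A node has at most one incoming link, and it opens its outgoing links in later rounds than that link. Hence the links of $F$ form a rooted forest of depth at most $T$.

**Few links lie on cycles.** If a link lies on a cycle of $F$, the subtree below it contains an endpoint of a non-link edge of $F$. There are at most $1400\Lambda$ such endpoints, and each has at most $T$ links above it. The run on $H_0$ is independent of $\sigma$. So, for small enough $c$, the probability that $\sigma=1$ on some edge of a cycle is at most
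$$1400\Lambda T/d\le4200c\le0.01 .$$

By Lemma 13, the average failure probability on $H_\sigma$ is at least $0.46$. Discarding the lifts without the listed properties leaves one with failure probability at least $0.45$. ∎

On these graphs, flooding elects a leader in constant time, and Theorem 11 elects one with load $O(\log n)$ in $O(d\log^4n)$ rounds. Theorem 16 shows that, at polylogarithmic load, the latter time is optimal up to polylogarithmic factors.

## 6 Related Work

The closest work is that of Emek, Kutten, Rafael and Taubenfeld [7]. We take from it the question, the progression from walks to trees, the stretched tree, and the use of silence in place of messages. On complete graphs their constant load is better than our logarithmic load. Theorems 12 and 15 show that constant load is impossible on all the larger classes in Table 1.

Kutten, Pandurangan, Peleg, Robinson and Trehan [11] elect a leader with $O(t_{\rm mix}\sqrt n\log^{1.5}n)$ messages in $O(t_{\rm mix})$ rounds when the mixing time $t_{\rm mix}$ is known. Candidate sampling, sending token counts, and the non-uniform birthday argument appear there. Theorem 11 keeps their two bounds up to polylogarithmic factors while achieving optimal load.

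Gilbert, Robinson and Sourav [8] dispense with knowledge of the mixing time. Their candidates relay information through shared nodes, as ours do in Elect. Kowalski and Mosteiro [9] reduce the total to $\tilde O(\sqrt{nt_{\rm mix}/\phi})$ when the mixing time and the conductance $\phi$ are known. They grow territories of controlled size, and we borrow that term. None of these three papers optimizes load, and we do not improve their totals.

Chatterjee, Pandurangan and Robinson [6] show that the total message complexity at diameter two is $\tilde\Theta(n)$. Sadhukhan, Bhattacharya and Molla [13] sharpen the randomized upper bound to $O(n\log n)$. The randomized algorithm takes constant time and does not need $n$. Its candidates contact all their neighbors, however, so its load can be linear.

Theorem 12 adapts the bridge-crossing argument of [10] and the two-clique construction of [6]. The use of graph coverings against anonymous algorithms goes back to Angluin [3], and the lifts of Section 5 are the 2-lifts studied by Bilu and Linial [4]. Bounds on resistance in terms of expansion are classical [5]; see also [1]. In particular, Lemma 1(1) is standard.

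## 7 Discussion

**The role of hubs.** Theorem 12 confirms that the double star of [7] requires linear load. Its hub resistance is also linear, because two nodes of high degree are joined by a single edge. Theorem 5 shows that, when a good bound on $\rho$ is known, large load can be forced only by large hub resistance. Uneven degrees and slow mixing do not suffice.

**The role of time.** On complete graphs, constant load is compatible with logarithmic time. On the graphs of Theorem 16, logarithmic load and constant time are each attainable, but their product must be polynomial.

**Open questions.**

- *Unknown parameters.* Our algorithms need an upper bound on $\rho$ or $t_{\rm rel}$. Is load $\tilde O(t_{\rm rel})$ possible when only $n$ is known?
- *Conductance.* By Cheeger's inequalities, our results place the optimal load for conductance $\phi$ between $\Omega(\phi^{-1}\log n)$ and $O(\phi^{-2}\log n)$, for $1/\phi$ in the range of Theorem 15. What is the correct exponent?
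- *Constant load.* Is it attainable on all regular graphs of constant relaxation time?

## Appendix A: Proof of Lemma 10

Replace the two sample sizes by independent Poisson variables of mean $N/2$. Both are at most $N$ with probability at least $1/4$, and smaller samples are more likely to be disjoint. The required probability is therefore at most four times its Poisson counterpart.

In the Poisson model, the counts at different nodes are independent. If $\nu$ is the sampling distribution, the samples are disjoint with probability
$$\prod_x\varphi(N\nu(x)/2),\qquad\varphi(a)=1-(1-e^{-a})^2=e^{-a}(2-e^{-a}).$$
The function $\varphi$ is log-concave on $[0,\infty)$, so the product is at most $\varphi(N/(2n))^n$. Since $1-e^{-a}\ge a/2$ for $0\le a\le1$, this is at most $e^{-N^2/(16n)}$. ∎

## Appendix B: Properties of the graphs in Theorem 16

Call a link *crossed* if $\sigma=1$ on it. With probability at least $0.99$, both of the following hold.

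(i) Each matching between two blocks has at most $b/8$ crossed links.

(ii) There are at least $(d+1)b/20$ pairwise disjoint crossed links.

Property (i) follows from a Chernoff bound, since each matching has $b/d$ crossed links in expectation. For (ii), count the crossed links that share no endpoint with another crossed link. Their expected number is
$$\tfrac12(d+1)b\,(1-1/d)^{2d-2}\ge(d+1)b/(2e^2).$$
Changing one of the $O(d^2b)$ values of $\sigma$ changes this count by at most two. By the bounded-differences inequality, (ii) fails with probability $e^{-\Omega(b)}$.

Assume (i) and (ii). There are $\Omega(n)$ edge-disjoint paths of length three between the hubs. Hence the diameter is at most five, and Lemma 14 gives $t_{\rm rel}=O(d)$.

Let *side $i$* consist of the non-hub nodes $(x,i)$. We first show that each side has constant vertex expansion. Let $S$ contain at most half of a side. If $S$ occupies at most $3/4$ of every block, the block expanders give it $\Omega(|S|)$ outside neighbors. Otherwise, (i) implies that $S$ and its neighbors occupy at least $5/8$ of every block. Then $S$ has at least $|S|/4$ outside neighbors.

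Now let $S$ be any nonempty set of at most $n/2$ nodes. Let $X\ne\emptyset$ be its set of outside neighbors, and let $S'$ contain the remaining nodes. No edge joins $S$ to $S'$. Within each side, the smaller of the parts belonging to $S$ and $S'$ therefore has $O(|X|)$ nodes. There are three cases.

- If this part belongs to $S$ on both sides, then $|S|=O(|X|)$.
- If it belongs to $S'$ on both sides, then $n/2\le|S'|+|X|=O(|X|)$.
- Otherwise, each of the $\Omega(n)$ disjoint edges between the sides has an endpoint in $X$ or in one of the smaller parts. Thus $|X|=\Omega(n)$.

In every case $|X|=\Omega(|S|)$. ∎
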